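\documentclass[preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{definition}{Definition}

\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\size}{\operatorname{\mathbf{size}}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\Ppoly}{\mathbf{P}/\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{On the optimal rates of Occam algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Occam algorithm fits $m$ examples with a hypothesis from a class of VC dimension at most $p(n,s)m^{\alpha}$. Board and Pitt (1990) obtained such an algorithm for every learnable class closed under exception lists, and Keinath-Esmail (2023) addressed the removal of the confidence parameter $\delta$ from their bound. We determine how far the dependence on $m$ can be removed for examples of unbounded precision. Assuming $\NP\not\subseteq\Ppoly$, it cannot be removed entirely, even with arbitrary hypotheses: the factor $m^{\alpha}$ can be replaced by $g(m)$ for all such classes if and only if $g(m)\geq\log m/(\log\log m)^{O(1)}$. In particular, fitting a sample efficiently can require exponentially larger VC dimension than learning efficiently. For proper algorithms, a learner whose hypotheses have dimension of order $\epsilon^{-k}$ yields the exponent $\alpha=k/(k+1)$. We show that this exponent is optimal unless $\RP=\NP$, and unconditionally optimal for unit-cost real arithmetic.
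\end{abstract}

\begin{keyword}
Occam algorithms \sep PAC learning \sep VC dimension \sep boosting \sep lower bounds
\MSC[2010] 68Q32 \sep 68Q17
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Blumer et al.\ \cite{behw87,behw89} turned the preference for simple hypotheses into a sufficient condition for efficient learning. Suppose that a polynomial-time algorithm fits every sample of $m$ examples, labelled by an $n$-dimensional concept of size $s$, and that its possible outputs have VC dimension at most $p(n,s)m^{\alpha}$ for a polynomial $p$ and a constant $\alpha<1$. Such an \emph{Occam algorithm} is a PAC learner.

Board and Pitt \cite{bp92} proved a converse for classes closed under exception lists. Their dimension bound also involves the confidence parameter $\delta$. Keinath-Esmail \cite{ke23} revisited the conversion for continuous alphabets in order to eliminate this dependence. Starting from a learner whose hypotheses have dimension of order $\epsilon^{-k}$, the conversion gives the exponent $\alpha=1-(k+1)^{-2}$. Once $\delta$ is gone, $m$ is the only parameter in the bound that does not describe the target. It is natural to ask whether $m$ can go as well. If it could, efficient learning would be the same as efficient empirical risk minimisation over a class of polynomial VC dimension.

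There is some reason to expect this. Given unlimited time, one can return a consistent concept of least size. In polynomial time, boosting \cite{schapire,freund} fits the sample with a majority vote of $O(\log m)$ hypotheses. On the domain $\{0,1\}^n$ one may assume $\log m\leq n$, so $m$ disappears. On infinite domains, the sparsification of Moran and Yehudayoff \cite{my16}, made algorithmic in \cite{hks19}, also gives a bound independent of $m$, although an exponential one. For sample compression, the corresponding exponential bound has recently been reduced to a polynomial one, without regard to running time \cite{cai26}.

We show that $m$ cannot be removed, and we find the best possible dependence on it in two settings. First, allow any hypotheses that can be evaluated in polynomial time. Assuming $\NP\not\subseteq\Ppoly$, we construct a properly learnable class, closed under exception lists, on which every efficient consistent algorithm needs VC dimension $\Omega(2^n/n)$ for targets of constant size (Theorem~\ref{thm:main}). It follows that $m^{\alpha}$ can always be replaced by $g(m)$ exactly when $g(m)\geq\log m/(\log\log m)^{O(1)}$ (Theorem~\ref{thm:rates}). Second, require the hypotheses to belong to the concept class, as in \cite{bp92,ke23}. The exponent then improves to $k/(k+1)$, and for every rational $k>0$ we give a class on which it improves no further unless $\RP=\NP$ (Theorem~\ref{thm:proper}).

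We know of no earlier lower bounds on these rates. Li et al.\ \cite{ltv03} extended the converse theorem to other closure conditions. The lower bounds for boosting in \cite{freund,aghm} count calls to a weak learner, whereas we bound the dimension of the outputs of an arbitrary algorithm. Chase et al.\ \cite{chase24} showed that embedding a class in an extremal class can raise its VC dimension exponentially. Alon et al.\ \cite{ahhm21} and Bourneuf et al.\ \cite{bkt26} showed that extending partial concepts to total ones can raise it without bound. Our concepts are total, but an efficient algorithm sees only part of them, and this has a similar effect. Closest in method is the work of Blanc et al.\ \cite{bkst25}, who place instances of satisfiability inside the examples to obtain lower bounds for improper learners from worst-case hardness. We borrow that device. Their result separates efficient from inefficient learning, while ours separates efficient learning from efficient fitting.

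Section~\ref{sec:notation} gives the definitions and the standard facts we need. Section~\ref{sec:improper} treats arbitrary hypotheses, and Section~\ref{sec:proper} treats proper algorithms.

\subsection{A note on cost models}
\label{sec:cost}

There are two usual ways of charging for computation on an infinite alphabet \cite{behw89}. We mainly use the \emph{logarithmic cost} model. Coordinates have unbounded precision and running time is polynomial in the bit length of the input, while sample sizes and dimension bounds may not depend on the precision. This is the sense in which linear programming learns halfspaces. Our hard samples have very high precision. The appendix treats \emph{unit-cost} real arithmetic, where the bound for proper algorithms holds unconditionally and improper algorithms need no dependence on $m$.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Terminology}

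We write $[r]=\{1,\dots,r\}$, and $\log$ has base two. The domain is $X_n=\mathbb{N}^n\subseteq\mathbb{R}^n$. Through a standard polynomial-time encoding we regard finite tuples of strings and integers as points of $X_n$.

A \emph{concept class} $\mathcal{C}$ consists of families $C_n\subseteq2^{X_n}$, a set of representations recognisable in polynomial time, and a positive integer measure $\size$. The representations are \emph{polynomially evaluable}: membership of a point in a represented concept can be decided in polynomial time. As in \cite{ke23}, $\size$ may be semantic or syntactic, but it never exceeds the length of a representation. We let $C_{n,s}$ denote the concepts in $C_n$ of size at most $s$.

An \emph{$m$-sample} of $c$ is a sequence of $m$ pairs $(x,c(x))$. A hypothesis is \emph{consistent} if it agrees with all of them. Algorithms may be randomised. We let them draw from explicitly given rational distributions, which coin flips can simulate with arbitrarily small probability of failure.

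\subsection{Vapnik--Chervonenkis dimension}

The \emph{traces} of a family $H$ on a set $S$ are the sets $h\cap S$ with $h\in H$. The set $S$ is \emph{shattered} if all its subsets are traces, and $\VC(H)$ is the supremum of the sizes of finite shattered sets.

\begin{lem}
\label{lem:facts}
Let $H$ be a family of subsets of a countable set, with $\VC(H)\leq d$.
\begin{enumerate}
\item[(a)] \textup{\cite{sauer}} On $D$ points, $H$ has at most $\sum_{i\leq d}\binom{D}{i}\leq(D+1)^d$ traces. If $d\leq D/10$, the sum is at most $2^{0.47D}$.
\item[(b)] \textup{\cite{behw89}} For any target and distribution, the probability that some $h\in H$ with error greater than $\epsilon$ is consistent with $m$ independent examples is at most $2(2m+1)^d2^{-\epsilon m/2}$.
\item[(c)] \textup{\cite{vc71}} With probability at least $1-\delta$, a sample of $O(\epsilon^{-2}(d\log(2/\epsilon)+\log(2/\delta)))$ independent points estimates the measure of every $h\in H$ to within $\epsilon$.
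\item[(d)] \textup{\cite{assouad}} The dual family, consisting of the sets $\{h\in H:x\in h\}$, has VC dimension less than $2^{d+1}$.
\end{enumerate}
\end{lem}

\subsection{Learning algorithms}

\begin{definition}[Learner of order $k$]
A \emph{learner} for $\mathcal{C}$ receives $n,s,\epsilon,\delta$ and a number of random examples of some $c\in C_{n,s}$ that is polynomial in $n,s,1/\epsilon,1/\delta$. It runs in time polynomial in these quantities and the length of the sample, and outputs a representation in $\mathcal{C}$. Under every distribution, the output has error at most $\epsilon$ with probability at least $1-\delta$.

The learner has \emph{order $k$} if, for $\delta=1/2$, its possible outputs on samples of concepts in $C_{n,s}$ form a family of VC dimension at most $p(n,s)\epsilon^{-k}$, where $p$ is a polynomial. We call $\mathcal{C}$ \emph{polynomially learnable} if it has a learner of some finite order.
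\end{definition}

The conversions in \cite{bp92,ke23} start from such a bound, which they derive from the running time of the learner.

\subsection{Occam algorithms}

\begin{definition}[Occam algorithm of rate $g$]
Let $g:\mathbb{N}\to[1,\infty)$. An \emph{Occam algorithm of rate $g$} receives $s$, $\delta$ and an $m$-sample of a concept in $C_{n,s}$. In time polynomial in $s$, $1/\delta$ and the length of the sample, it either outputs a consistent hypothesis or, with probability at most $\delta$, reports failure. Its possible outputs lie in a family $H_{n,s,m}$, independent of $\delta$, with
\[
\VC(H_{n,s,m})\leq p(n,s)\,g(m)
\]
for a polynomial $p$. Hypotheses may use any polynomially evaluable representation. The algorithm is \emph{proper} if it uses the representations of $\mathcal{C}$.
\end{definition}

Our lower bounds apply under a weaker requirement.

\begin{definition}
For an algorithm $A$, let $\dim_A(n,s,m)$ be the least VC dimension of a family $H$ with the following property: on every $m$-sample of a concept in $C_{n,s}$, the algorithm outputs a consistent member of $H$ with probability at least $1/2$. The value is $\infty$ if there is no such family.
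\end{definition}

By setting $\delta=1/2$, a lower bound on $\dim_A$ covers both the $\delta$-dependent and the $\delta$-independent algorithms of \cite{ke23}, whether or not they are told $s$.

\subsection{Exception lists}

A class is \emph{closed under exception lists} if a representation of $c\triangle E$ can be computed in polynomial time from a representation of $c$ and a finite set $E\subseteq X_n$. In both of our examples we will also have $\size(c\triangle E)\leq\size(c)+|E|$. The following is a standard counting bound.

\begin{lem}
\label{lem:exceptions}
If $\VC(H)\leq d$, then $\{h\triangle E:h\in H,\ |E|\leq l\}$ has VC dimension at most $10\max\{d,l\}$.
\end{lem}

\begin{proof}
On $D>10\max\{d,l\}$ points, Lemma~\ref{lem:facts}(a) allows at most $2^{0.47D}\cdot2^{0.47D}<2^D$ traces.
\end{proof}

\section{Occam algorithms with arbitrary hypotheses}
\label{sec:improper}

We begin with the upper bound that we intend to match. It combines boosting with sparsification, as in \cite{freund,my16,hks19}, and we include the proof for completeness.

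\begin{lem}
\label{lem:boosting}
Let $\mathcal{C}$ be polynomially learnable. If $g(m)\geq\log m/(\log\log m)^{\gamma}$ for some constant $\gamma\geq0$ and all large $m$, then $\mathcal{C}$ has an Occam algorithm of rate $g$.
\end{lem}

\begin{proof}
Let $d=d(n,s)\geq1$ be a polynomial bound on the dimension of the learner's outputs for $\epsilon=1/8$ and $\delta=1/2$. Given weights on the sample, we can find an output of weighted error at most $1/8$ by running the learner repeatedly and checking the results.

Start with unit weights. In each of $r=\lceil13\log 2m\rceil$ rounds, find such an output and double the weights of the examples it misclassifies. The final total weight is at most $m(9/8)^r$. Each example is therefore misclassified in at most $\log m+r\log(9/8)\leq r/4$ rounds.

By Lemma~\ref{lem:facts}(c) and (d), the majority of $O(2^d)$ hypotheses drawn at random from these $r$ is consistent with probability at least $1/2$. This too can be checked and repeated. Using the shorter of the two votes, we obtain a consistent majority of $r'=O(\min\{\log2m,2^d\})$ hypotheses. The value of $\delta$ affects only the number of attempts made before failure is reported.

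Such majorities have at most $(D+1)^{dr'}$ traces on $D$ points, so their dimension is $O(dr'\log(2dr'))=O(d^2r')$. Finally, for $L=\log m\geq2$,
\[
\min\{L,2^d\}=O\bigl(d^{\gamma}L/(\log L)^{\gamma}\bigr).
\]
For $L\leq2^d$ this follows from $\log L\leq d$. For $L>2^d$ it follows because $x/(\log x)^{\gamma}$ is eventually increasing.
\end{proof}

\subsection{A learnable class}

Put $N=2^n$. A \emph{table} $P$ consists of a prime $q$ and a Boolean circuit $P_v$ for every vector $v=(a,z_1,\dots,z_N)\in\F_q^{N+1}$, all written out explicitly. A point $(P,v,w)$ is \emph{valid} if $w$ is a satisfying assignment of $P_v$. For $i\in[N]$ and a polynomial $f$ over $\F_q$ of degree at most one, define the \emph{atom}
\[
B(P,i,f)=\{(P,v,w)\text{ valid}:z_i=f(a)\}.
\]
Thus an atom is a line in one of $N$ coordinate planes, restricted to the vectors whose circuits are satisfiable.

The class $\mathcal{U}$ consists of the sets $(B_1\cup\dots\cup B_r)\triangle E$, where the $B_j$ are atoms and $E$ is finite. A representation lists the atoms and the exceptions. We measure size by fractional covering. The size of a concept is the least integer $s\geq1$ for which it has a representation such that
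\begin{itemize}
\item $|E|\leq s$, and
\item the atoms can be given nonnegative weights, of total at most $s$, so that each point of their union lies in atoms of total weight at least one.
\end{itemize}
Unit weights show that the size is at most the length of any representation. The class is polynomially evaluable and closed under exception lists.

\begin{lem}
\label{lem:learnable}
The class $\mathcal{U}$ is polynomially learnable, by a deterministic algorithm whose only input is the sample.
\end{lem}

\begin{proof}
We use greedy covering, as in \cite{behw89}. Delete repeated examples and try $\sigma=1,2,\dots$ in turn. Call an atom a \emph{candidate} if its table occurs in the sample and it contains at most $\sigma$ negative examples. Each table has $Nq^2$ atoms and length at least $q^{N+1}$, so the candidates can be listed in polynomial time.

For $r=\lfloor\sigma\ln m\rfloor+1$ rounds, choose a candidate, if there is one, that covers the most uncovered positive examples. Let $E'$ be the set of examples misclassified by the union of the chosen atoms. If $|E'|\leq\sigma(r+1)$, output this union with exception list $E'$. The output is consistent, and the algorithm stops by $\sigma=m$.

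It also stops by $\sigma=s$, the size of the target. To see this, fix a representation of the target that attains its size. Each of its atoms contains at most $s$ negative examples. If $u>s$ positive examples are uncovered, at least $u-s$ of them lie in its atoms. By the weight condition, one atom contains at least $(u-s)/s$ of them, and that atom is a candidate. So each round multiplies a positive value of $u-s$ by at most $1-1/s$. After $r$ rounds we have $u\leq s$, and hence $|E'|\leq s+rs$.

The output thus lists at most $t=O(s^2\log2m)$ atoms and exceptions. The trace of an atom on $D$ points is determined by $i$ and at most two of its members: two with different values of $a$ if these exist, and otherwise one or none. Atoms therefore have at most $N(D+1)^2$ traces, and the outputs have at most $(N(D+1)^2)^t$. The outputs consequently have VC dimension $O(t(n+\log t))$. By Lemma~\ref{lem:facts}(b), a polynomial sample size suffices for learning, and at that sample size the dimension is polynomial.
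\end{proof}

\subsection{The lower bound}

The hard target will be a union of $N$ random lines, one in each coordinate plane. A sample will reveal only the lines indexed by a set $I$. An efficient hypothesis cannot respond to the other lines, so its behaviour gives away much of $I$. Different sets $I$ then force many well-separated hypotheses for a single target.

We first isolate the combinatorial step. Let $T=N/8$, identify $[N]$ with $[T]\times\{0,1,\dots,7\}$, and put $\eta=1/(8T)$. A \emph{type} is a set $J\subseteq[N]$ that is empty or has at least $T/2$ elements. A \emph{selector} is a set $I=\{(t,I_t):t\in[T]\}$ with every $I_t\in[7]$. There are $7^T$ selectors.

Suppose we are given disjoint, finite, nonempty sets of points $Y_J$, one for each type. Write $\phi_h(J)=|h\cap Y_J|/|Y_J|$. We call a set $h$ \emph{good for $I$} if
\begin{align}
&|\phi_h(J)-\phi_h(J')|\leq\eta
&&\text{for all types with }J\cap I=J'\cap I,\label{eq:blind}\\
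&\phi_h(\emptyset)\leq0.1\ \text{ and }\ \phi_h(J)\geq0.9
&&\text{for all nonempty types }J\subseteq I.\label{eq:accurate}
\end{align}

\begin{lem}
\label{lem:packing}
If $H$ contains a good set for at least one third of the selectors, then
\[
\VC(H)\geq\frac{T\log(\sqrt7/2)-\log3}{\log(56T^3+1)}.
\]
\end{lem}

\begin{proof}
For $W\subseteq[T]$ let $J_W=([T]\times\{0\})\cup(W\times[7])$. This set and all its supersets are types. Let $h$ be good for $I$, and choose $W$ to minimise
\[
\phi_h(J_W)-\frac{|W|}{2T}.
\]
For $W=\emptyset$ this quantity is at most $0.1+\eta$, because $J_\emptyset\cap I=\emptyset$. For $|W|\geq T/2$ it is at least $0.4-\eta$, because $J_W\cap I$ is then a nonempty type contained in $I$. As $\eta\leq1/8$, the minimiser has $|W|<T/2$.

For $t\notin W$ and $\beta\in[7]$, put $J_{t,\beta}=J_W\cup\{(t,\beta)\}$. If $\beta=I_t$, this set meets $I$ in the same elements as $J_{W\cup\{t\}}$. Otherwise it meets $I$ in the same elements as $J_W$. Minimality gives $\phi_h(J_{W\cup\{t\}})\geq\phi_h(J_W)+1/(2T)$, so by \eqref{eq:blind},
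\begin{equation}
\label{eq:gap}
\phi_h(J_{t,I_t})-\phi_h(J_{t,\beta})\geq\frac1{2T}-2\eta=\frac1{4T}
\qquad(t\notin W,\ \beta\in[7]\setminus\{I_t\}).
\end{equation}

Choose a good set $h_I\in H$, and a minimiser for it, for each selector that has a good set. At least $7^T/(3\cdot2^T)$ selectors have the same minimiser $W$. At most $7^{T/2}$ selectors can agree at all $t\notin W$. Hence we can keep $Q\geq(\sqrt7/2)^T/3$ of them, any two of which differ at some $t\notin W$.

Let $\mu$ be the distribution that picks $(t,\beta)$ uniformly from $([T]\setminus W)\times[7]$ and then a uniform point of $Y_{J_{t,\beta}}$. Take two retained selectors $I,I'$, with good sets $h,h'$, and a $t\notin W$ with $I_t\neq I'_t$. Adding the two instances of \eqref{eq:gap} gives
\[
(\phi_h-\phi_{h'})(J_{t,I_t})+(\phi_{h'}-\phi_h)(J_{t,I'_t})\geq\frac1{2T}.
\]
Thus $\mu(h\triangle h')\geq1/(14T^2)$.

We finish with Dudley's packing argument \cite{dudley}. Draw $56T^3$ independent points from $\mu$. The probability that two of the $Q$ sets have the same trace is at most $Q^2e^{-4T}\leq(49e^{-4})^T<1$. So $H$ has at least $Q$ traces on some set of at most $56T^3$ points, and Lemma~\ref{lem:facts}(a) gives the result.
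\end{proof}

Next we need to hide which entries of a table are satisfiable. The following minimax argument is standard; see \cite{ly94,imp95}. The distributions it gives need not be efficiently samplable. We encode circuits so that descriptions can be padded.

\begin{lem}
\label{lem:hiding}
Assume $\NP\not\subseteq\Ppoly$, and fix $\zeta>0$ and an integer $\ell\geq1$. For infinitely many $\lambda$ there are distributions $\mathcal{D}_0$ and $\mathcal{D}_1$, on unsatisfiable and on satisfiable circuits of description length $\lambda$ respectively, such that
\[
\bigl|\E_{\psi\sim\mathcal{D}_1}G(\psi)-\E_{\psi\sim\mathcal{D}_0}G(\psi)\bigr|\leq\zeta
\]
for every Boolean circuit $G$ of size at most $\lambda^{\ell}$.
\end{lem}

\begin{proof}
Suppose the conclusion fails for all large $\lambda$. Consider the game in which one player picks a circuit $G$ of size at most $\lambda^{\ell}+1$, the other picks an unsatisfiable $\psi_0$ and a satisfiable $\psi_1$, and the payoff is $G(\psi_1)-G(\psi_0)$. Against each mixed strategy of the second player, some $G$ earns more than $\zeta$. By the minimax theorem, some distribution on circuits $G$ satisfies $\E G(\psi_1)-\E G(\psi_0)\geq\zeta$ for every pair.

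By Hoeffding's inequality and a union bound, the average of some $O(\lambda/\zeta^2)$ of these circuits is within $\zeta/3$ of $\E G(\psi)$ for all $\psi$ of length $\lambda$. Comparing this average with a threshold decides satisfiability in polynomial size, contrary to the assumption.
\end{proof}

\begin{thm}
\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$. There are absolute constants $c_0>0$ and $n_0$ such that every randomised polynomial-time algorithm $A$ for $\mathcal{U}$, with any polynomially evaluable hypotheses, satisfies
\[
\dim_A(n,16,m)\geq c_0\,\frac{2^n}{n}
\qquad\text{whenever }n\geq n_0\text{ and }\log m\geq2^{n-2}.
\]
\end{thm}

\begin{proof}
Fix $n$ and $m$; the condition on $m$ says that $m\geq4^T$. Let $H$ attain $\dim_A(n,16,m)$. We may assume $\VC(H)\leq T$, since otherwise we are done. We will find sets $Y_J$ to which Lemma~\ref{lem:packing} applies. We run $A$ with a polynomial clock, and treat a failed run as outputting the empty set.

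\medskip\noindent\emph{Parameters.}
Put $\theta=\eta^2/(100\cdot4^N)$ and $R=\lceil2(2m+1)/\theta\rceil$. A \emph{name} is a pair $\nu=(J,\rho)$, where $J=J(\nu)$ is a type and $\rho\in[R]$. Let $M$ be the number of names, let $q\geq100MN$ be prime, and put $\zeta=\theta/(2M)$. All these numbers depend only on $n$ and $m$.

If the entries of a table over $\F_q$ have length $\lambda$, then $m+2$ valid points with that table have total length $O(\lambda)$. So there is an $\ell$ such that, for all large $\lambda$, a circuit of size $\lambda^{\ell}$ can run $A$ with fixed coins on $m$ of these points and test whether the output contains the other two. Take such a $\lambda$, together with $\mathcal{D}_0$ and $\mathcal{D}_1$, from Lemma~\ref{lem:hiding}.

\medskip\noindent\emph{A random instance.}
Make the following choices.
\begin{enumerate}
\item Choose independent uniform polynomials $f_1,\dots,f_N$ over $\F_q$ of degree at most one.
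\item Choose a uniform injection $\nu\mapsto a_\nu$ from the names to $\F_q$.
\item Set $z_{\nu,i}=f_i(a_\nu)$ if $i\in J(\nu)$. Otherwise choose $z_{\nu,i}\in\F_q$ uniformly and independently. Put $v_\nu=(a_\nu,z_{\nu,1},\dots,z_{\nu,N})$.
\item Draw the entries $P_{v_\nu}$ from $\mathcal{D}_1$ and all other entries of $P$ from $\mathcal{D}_0$, independently.
\end{enumerate}
Let $x_\nu=(P,v_\nu,w_\nu)$, where $w_\nu$ is the first satisfying assignment of $P_{v_\nu}$. Label $x_\nu$ positive if $J(\nu)\neq\emptyset$, and negative otherwise. Put $Y_J=\{x_\nu:J(\nu)=J\}$.

Call the instance \emph{regular} if $z_{\nu,i}\neq f_i(a_\nu)$ whenever $i\notin J(\nu)$. This has probability at least $1-MN/q\geq0.99$. Every valid point with table $P$ has vector $v_\nu$ for some $\nu$. In a regular instance it lies in exactly $|J(\nu)|$ of the atoms $B(P,i,f_i)$, and this number is zero or at least $N/16$. The labels then agree with
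\[
c=\bigcup_{i\in[N]}B(P,i,f_i),
\]
and the weights $16/N$ show that $\size(c)\leq16$.

Fix a selector $I$. Draw $m$ independent examples, each by choosing a uniform type $J\subseteq I$ and then a uniform point of $Y_J$. Let $h$ be the output of $A$ on this labelled sample.

\medskip\noindent\emph{Condition \eqref{eq:accurate}.}
Fix a regular instance, and apply Lemma~\ref{lem:facts}(b) with $\epsilon=2^{-T}/10$. Since $2^T\leq\sqrt m$, the failure probability is at most
\[
2(2m+1)^{(\log m)/2}\,2^{-\sqrt m/20},
\]
which is below $0.01$ if $n_0$ is large enough. So with probability at least $0.49$, the output lies in $H$ and has error at most $2^{-T}/10$. Each type $J\subseteq I$ is drawn with probability at least $2^{-T}$, so such an output satisfies \eqref{eq:accurate}.

\medskip\noindent\emph{Condition \eqref{eq:blind}.}
Here probabilities are over the instance as well, and we do not condition on regularity. Fix the sequence $\bar\nu$ of names in the sample, which is independent of the instance. Let $\nu_1,\nu_2$ be distinct names outside $\bar\nu$, of types $J_1,J_2$. Call $\nu_1$, $\nu_2$ and the names in $\bar\nu$ \emph{open}. Consider the event
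\begin{equation}
\label{eq:event}
x_{\nu_1}\in h\quad\text{and}\quad x_{\nu_2}\in h.
\end{equation}

For each name $\nu$ that is not open, in turn, change the distribution of $P_{v_\nu}$ from $\mathcal{D}_1$ to $\mathcal{D}_0$. Each change alters the probability of \eqref{eq:event} by at most $\zeta$. Indeed, fix all other random choices, including the coins of $A$. This fixes the assignments of the open names, and no assignment of $P_{v_\nu}$ is needed. The event is then decided from $P_{v_\nu}$ by a circuit of size at most $\lambda^{\ell}$. The total change is at most $M\zeta=\theta/2$.

In the modified experiment, the table is generated from the vectors of the open names alone. Their first coordinates are uniformly random distinct elements of $\F_q$. Given these, the columns $(z_{\nu,i})_{\nu\text{ open}}$ are independent for different $i$, and there are two cases.
\begin{itemize}
\item If $i\in I$, the law of the column depends only on which open names have $i$ in their type.
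\item If $i\notin I$, no name in $\bar\nu$ has $i$ in its type. So at most two entries of the column are values of $f_i$. Two values of a random line are independent and uniform, as in secret sharing \cite{shamir}. The whole column is therefore uniform.
\end{itemize}
Hence the probability of \eqref{eq:event} in the modified experiment depends only on $\bar\nu$, $J_1\cap I$ and $J_2\cap I$. Write $\omega(J_1\cap I,J_2\cap I)$ for its average over $\bar\nu$.

Return to the original experiment, and choose $\nu_1,\nu_2$ independently and uniformly among the names of types $J_1,J_2$. Then \eqref{eq:event} has probability $\E[\phi_h(J_1)\phi_h(J_2)]$. The two names are distinct and outside $\bar\nu$ except with probability at most $(2m+1)/R\leq\theta/2$. So for all types $J_1,J_2$, equal or not,
\[
\bigl|\E[\phi_h(J_1)\phi_h(J_2)]-\omega(J_1\cap I,J_2\cap I)\bigr|\leq\theta.
\]
If $J\cap I=J'\cap I$, expanding the square gives $\E[(\phi_h(J)-\phi_h(J'))^2]\leq4\theta$. There are at most $4^N$ pairs of types. By Markov's inequality, \eqref{eq:blind} fails with probability at most $4^N\cdot4\theta/\eta^2=0.04$.

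\medskip\noindent\emph{Choosing the instance.}
For each selector $I$, the output is a member of $H$ that is good for $I$ with probability at least $0.99\cdot0.49-0.04>1/3$. By averaging, there is one instance for which $H$ contains a good set for at least a third of the selectors. Lemma~\ref{lem:packing} gives $\VC(H)=\Omega(T/\log T)=\Omega(2^n/n)$.
\end{proof}

We can now say exactly which rates are available for all learnable classes.

\begin{thm}
\label{thm:rates}
Assume $\NP\not\subseteq\Ppoly$. For $g:\mathbb{N}\to[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every polynomially learnable class has an Occam algorithm of rate $g$.
\item[(ii)] Every polynomially learnable class closed under exception lists has an Occam algorithm of rate $g$.
\item[(iii)] There is a constant $\gamma\geq0$ such that $g(m)\geq\log m/(\log\log m)^{\gamma}$ for all large $m$.
\end{enumerate}
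In particular, the exponent $\alpha=0$ cannot always be attained.
\end{thm}

\begin{proof}
Lemma~\ref{lem:boosting} shows that (iii) implies (i), which clearly implies (ii). Suppose (ii) holds. By Lemma~\ref{lem:learnable}, the class $\mathcal{U}$ has an Occam algorithm of rate $g$, with some polynomial $p$. For large $m$ put $n=\lfloor\log\log m\rfloor+2$, so that $2^{n-2}\leq\log m\leq2^n$. Theorem~\ref{thm:main} gives
\[
g(m)\geq\frac{c_0\log m}{n\,p(n,16)},
\]
and (iii) follows.
\end{proof}

\section{Proper Occam algorithms}
\label{sec:proper}

Closure under exception lists does not provide majority votes, so Lemma~\ref{lem:boosting} need not give a proper algorithm. For proper algorithms we use the construction of Board and Pitt \cite{bp92}, and count its outputs with Lemma~\ref{lem:exceptions}. Throughout this section $k>0$ is rational, and implied constants may depend on $k$.

\begin{lem}
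\label{lem:proper-upper}
If $\mathcal{C}$ is closed under exception lists and has a learner of order $k$, then it has a proper Occam algorithm of rate $m^{k/(k+1)}$.
\end{lem}

\begin{proof}
Let $b=\lceil m^{1/(k+1)}\rceil+1$. Run the learner on the uniform distribution over the sample, with accuracy $1/b$ and confidence $1/2$. Repeat until an output makes at most $m/b$ errors, and report failure if $O(\log(2/\delta))$ attempts do not produce one. Correct the errors with an exception list. By Lemma~\ref{lem:exceptions}, the results have dimension at most $10\max\{p(n,s)b^k,m/b\}$, whatever the value of $\delta$.
\end{proof}

We now build a class on which this rate is optimal. An efficient learner will have to omit one column of the target. It can choose among many columns, but the further out the omitted column lies, the more information the hypothesis must display.

A \emph{key} is a pair $\kappa=(\psi,y)$ of a circuit and a binary string, and we set $y_i=0$ for $i>|y|$. There are \emph{main points} $\langle\kappa,u,z\rangle$ and \emph{display points} $[u,i,z]$, where $u,i$ are positive integers and $z$ is a string. In both cases $u$ is the \emph{column} of the point. Put $t_j=\lceil j^k\rceil$. There are three kinds of \emph{base concept}.
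\begin{enumerate}
\item $K_\kappa$ is the set of all main points with key $\kappa=(\psi,y)$, where $\psi$ is satisfiable. Its representation must include a satisfying assignment of $\psi$. Its cost is $1$.
\item $V_{y,j}$ is the set of display points $[j,i,z]$ with $i\leq t_j$ and $y_i=1$. Its cost is $t_j$.
\item $K_{\kappa,j}$, for any key $\kappa=(\psi,y)$, consists of $V_{y,j}$ and all main points with key $\kappa$ outside column $j$. Its cost is $t_j$.
\end{enumerate}
Representations of the last two kinds give $j$ and $t_j$ in unary, and need no assignment. The use of a representation that is hard to find follows Pitt and Valiant \cite{pv88}.

The class $\mathcal{K}^k$ consists of the sets $B\triangle E$, where $B$ is a base concept and $E$ is an explicitly listed finite set. The size of a concept is the least possible value of $\operatorname{cost}(B)+|E|$. This class is polynomially evaluable and closed under exception lists.

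\begin{lem}
\label{lem:order}
The class $\mathcal{K}^k$ has a learner of order $k$.
\end{lem}

\begin{proof}
We first show that the concepts of size at most $t$ have VC dimension $O(t)$. Let $S$ be shattered by the base concepts of cost at most $t$. A main point lies in at most $1+t^{1/k}$ of these concepts. So if $S$ contains a main point, then $2^{|S|-1}\leq1+t^{1/k}$. Otherwise $S$ lies in a single $V_{y,j}$ with $t_j\leq t$ and has at most one point for each $i$, so $|S|\leq t$. Lemma~\ref{lem:exceptions} accounts for the exceptions.

Given $s$, $\epsilon$ and an $m$-sample, let $b=\lceil2/\epsilon\rceil$ and form the following candidates:
\begin{itemize}
\item $K_{\kappa,j}$, for each key $\kappa$ in the sample and each $j\leq\max\{b,s^{1/k}\}$;
\item $V_{y,j}$, for each $j\leq s^{1/k}$, where $y_i$ for $i\leq t_j$ is the majority label of the distinct sample points of the form $[j,i,z]$. Ties are broken arbitrarily.
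\end{itemize}
For each candidate, correct its $s$ most frequent misclassified points, or all of them if there are fewer. Output the result with the fewest errors.

We claim that it has at most $m/b$ errors. Write the target as $B\triangle E$ with $\operatorname{cost}(B)+|E|\leq s$. If $B=K_{\kappa,j}$ and $\kappa$ occurs in the sample, then $B$ is a candidate. If $B=K_\kappa$ and $\kappa$ occurs, then some column $j\leq b$ holds at most $m/b$ examples, and $K_{\kappa,j}$ agrees with $B$ outside that column. In every other case, $B$ agrees on the sample with some $V_{y,j}$ having $t_j\leq s$. The majority candidate for that $j$ then misclassifies at most $s$ distinct points. This proves the claim.

The output has size $O(s+\epsilon^{-k})$, so the possible outputs have VC dimension $O(s+\epsilon^{-k})$. Apply Lemma~\ref{lem:facts}(c) to their symmetric differences with the target. A polynomial sample size gives error at most $1/b+\epsilon/2\leq\epsilon$ with probability at least $1-\delta$.
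\end{proof}

\begin{thm}
\label{thm:proper}
Assume $\RP\neq\NP$. Every proper randomised polynomial-time algorithm $A$ for $\mathcal{K}^k$ satisfies
\[
\dim_A(n,1,m)=\Omega\bigl(m^{k/(k+1)}\bigr)
\]
for every $n$ and all large $m$. Hence $\mathcal{K}^k$ has a proper Occam algorithm of rate $m^{\alpha}$ if and only if $\alpha\geq k/(k+1)$.
\end{thm}

\begin{proof}
Fix $n$ and a large $m$, and let $H$ attain $\dim_A(n,1,m)$, which we may assume finite. Put $b=\lfloor m^{1/(k+1)}\rfloor$ and $r=\lfloor b^k\rfloor$, so that $br\leq m$. We show that $\VC(H)>r/10$.

Given a circuit $\psi$ of length $\lambda$, choose independent uniform $\lambda$-bit strings $y$, $z^*$, $z_{u,i,0}$ and $z_{u,i,1}$, and independent uniform bits $\sigma_{u,i}$, for $u\in[b]$ and $i\in[r]$. Let $\kappa=(\psi,y)$. Run $A$ on the positive examples
\[
\langle\kappa,u,z_{u,i,\sigma_{u,i}}\rangle\qquad(u\in[b],\ i\in[r]),
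\]
repeating one of them to reach length $m$. If $\psi$ is satisfiable, this is a sample of $K_\kappa$, which has size one.

The sample can be generated from $\psi$ in polynomial time. Since $\RP\neq\NP$, there are arbitrarily long satisfiable $\psi$ for which the output includes a satisfying assignment of $\psi$ with probability less than $0.1$. Fix one with $\lambda$ sufficiently large, and in particular $\lambda\geq r$.

The output has length at most $L=\lambda^{O(1)}$. It is independent of the \emph{unseen} strings $z^*$ and $z_{u,i,1-\sigma_{u,i}}$. So the probability that some exception has an unseen string as its last coordinate is at most $L(m+1)2^{-\lambda}<0.1$. Thus, with probability at least $0.3$, the output $h$ is a consistent member of $H$, its base is not $K_\kappa$, and its exceptions avoid the unseen strings. We assign an index $j$ to each such run.
\begin{itemize}
\item Suppose the base is $K_{\kappa,j}$ with $b<j\leq L$. Put $t=\min\{t_j,\lambda\}$. For $i\leq t$, the point $[j,i,z^*]$ is in $h$ exactly when $y_i=1$.
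\item Otherwise, there is a column $j\leq b$ in which the base has no main point with key $\kappa$. Take the least such $j$, and put $t=r$. For $i\leq t$, the point $\langle\kappa,j,z_{j,i,1}\rangle$ is in $h$ exactly when $\sigma_{j,i}=1$. Indeed, it is a positive example if $\sigma_{j,i}=1$, and its last coordinate is unseen if $\sigma_{j,i}=0$.
\end{itemize}

As $\sum_jj^{-2}<2$, some fixed index $j$ occurs with probability at least $0.15/j^2$. For this $j$ we have described $t$ points and a $t$-bit string, which is uniform and independent of those points. Whenever the index is $j$, the set $h\in H$ labels the points by that string. Fixing a favourable choice of the points shows that $H$ has at least $0.15\cdot2^t/j^2$ traces on them.

If $\VC(H)\leq t/10$, Lemma~\ref{lem:facts}(a) now gives $2^{0.53t}\leq7j^2$. There are three possibilities: $j\leq b$ and $t=\lfloor b^k\rfloor$; or $j>b$ and $t=\lceil j^k\rceil$; or $j\leq L$ and $t=\lambda$. The inequality fails in the first two when $b$ is large, and in the third when $\lambda$ is large. Hence $\VC(H)>t/10\geq r/10$.

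The last assertion follows from this bound and Lemmas~\ref{lem:proper-upper} and~\ref{lem:order}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the converse to Occam's razor, the dimension bound can be freed of $\delta$, but under standard assumptions it cannot be freed of $m$. With arbitrary hypotheses, boosting followed by sparsification already attains every rate that is available for all learnable classes. With proper hypotheses, the exception-list construction already attains the best exponent in terms of the order of the learner. Every rational number in $(0,1)$ is the optimal exponent of some class closed under exception lists, so no single exponent below one serves them all.

Our classes were built for the purpose, and they rely on examples of unbounded precision. We leave open whether a natural geometric class shows the same behaviour, and whether $\RP\neq\NP$ suffices for Theorem~\ref{thm:main}.

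\appendix

\section{Unit-cost arithmetic}

Let $X_n=\mathbb{R}^n$. Suppose that algorithms use $+,-,\times,\div$, comparisons, coin flips and finitely many real constants, each operation at unit cost. Lemma~\ref{lem:facts} remains valid for the semialgebraic families that arise here.

In this model improper algorithms attain rate $g=1$. The proof of Lemma~\ref{lem:boosting} uses $2^d$ only as a bound on the dual dimension of the learner's outputs. A family with $n$ real parameters, whose membership test takes $t$ operations, has VC dimension $O(nt)$ \cite{gj95}. Taking the point as the parameter shows that this dual dimension is polynomial in $n$ and $s$. For proper algorithms, by contrast, the lower bound survives and needs no assumption.

\begin{thm}
In the unit-cost model, for every rational $k>0$, there is a class that is closed under exception lists, has a learner of order $k$, and has a proper Occam algorithm of rate $m^{\alpha}$ if and only if $\alpha\geq k/(k+1)$.
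\end{thm}

\begin{proof}
Modify $\mathcal{K}^k$ as follows. Let $\psi$ be a positive real, and let a satisfying assignment mean a real $w$ with $w^2=\psi$. Let $y\in[0,1)$ have binary digits $y_i$; the first $t_j$ digits can be read in $O(t_j)$ operations by doubling. Let $u$, $i$ and $z$ range over the reals, with $V_{y,j}$ still using only $i\in[t_j]$. Five coordinates suffice to encode a point, including its kind. For $n<5$ take only the finite sets as concepts.

The proofs of Lemmas~\ref{lem:proper-upper} and~\ref{lem:order} are unchanged. In the proof of Theorem~\ref{thm:proper}, take $n=5$ and any sufficiently large $\lambda$, and read the random $\lambda$-bit strings as dyadic rationals. Choose $\psi>0$ transcendental over the field $F$ generated by the constants of $A$. Every number computed by $A$ lies in $F(\psi)$, which contains no square root of $\psi$. So $A$ never outputs the base $K_\kappa$. This replaces the only use of $\RP\neq\NP$, and the rest of the proof applies as written.
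\end{proof}

\end{document}
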